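# ON THE COST OF MINIMIZING NONQUADRATIC FUNCTIONS WITH MANY CLUSTERS OF HESSIAN EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a twice continuously differentiable function whose Hessian eigenvalues lie, at every point, in a known union $\Sigma$ of compact positive intervals. Consecutive intervals are separated by at least a fixed ratio $\rho>1$, but their number and widths are arbitrary. Let $N$ be the number of conjugate-gradient iterations needed to halve the error on the worst quadratic with spectrum in $\Sigma$, and let $\kappa=\max\Sigma/\min\Sigma$. We show that a gradient method with predetermined coefficients halves the distance to the minimizer, from any starting point and in any dimension, in $(2N+\log\kappa)^C$ gradient evaluations. The exponent $C$ depends on $\rho$ only. Hence, up to a power of $\log\kappa$, the nonquadratic and quadratic problems have polynomially related complexity, uniformly in the number of clusters. No separability and no Lipschitz condition on the Hessian are assumed.

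**Key words.** conjugate-gradient method, clustered eigenvalues, ill-conditioning, first-order complexity

**AMS subject classifications.** 65F10, 65K05, 90C25, 90C60

## 1. Introduction

A basic problem in optimization is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x), \tag{1.1}$$

where $f$ is smooth and strongly convex, and is accessed through its gradient. If only a bound $\kappa$ on the condition number is known, then of the order of $\sqrt\kappa$ gradients are needed to halve the error, see Nesterov [9]. If $f$ is quadratic, the conjugate-gradient method of Hestenes and Stiefel [7] can be far faster, since it exploits the distribution of the eigenvalues. Bounds for clustered spectra are given by, e.g., Axelsson and Lindskog [1] and Soliman, Cumaru and Heinlein [13].

Forsgren [4] showed that, across a large spectral gap, the conjugate-gradient method first reduces the residuals of the large eigenvalues and leaves the others almost unchanged. He observed that several gaps give a hierarchy of such phases, and named nonlinear problems with ill-conditioned Hessians as a subject for further work. One of his motivations was discretized Fredholm equations, where the number of scales grows with the conditioning. We ask whether a hierarchy of arbitrary depth remains useful when $f$ is not quadratic.

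Fix $\rho>1$, and let

$$\Sigma=\bigcup_{i=1}^m[\mu_i,L_i],\qquad 0<\mu_i\le L_i,\qquad \mu_{i+1}\ge\rho L_i. \tag{1.2}$$

We call the intervals *clusters*, and write $\mu=\mu_1$, $L=L_m$ and $\kappa=L/\mu$. Let $\mathcal F(\Sigma)$ be the class of $C^2$ functions on $\mathbb R^n$, for any $n$, whose Hessian has all its eigenvalues in $\Sigma$ at every point. The eigenvectors may vary from point to point. Let $N$ be the least degree of a polynomial $Q$ such that

$$Q(0)=1,\qquad |Q(\lambda)|\le\tfrac12\quad\text{for }\lambda\in\Sigma. \tag{1.3}$$

This is the worst-case number of conjugate-gradient iterations needed to halve the energy norm of the error on the quadratic members of $\mathcal F(\Sigma)$, see Greenbaum [6].

We show that $(2N+\log\kappa)^C$ gradients suffice to halve the distance to the minimizer for every member of $\mathcal F(\Sigma)$, where $C$ depends only on $\rho$. The method is constructed from $\Sigma$. The main point is that $m$ does not enter the bound. When the clusters are narrow, $N$ may be as small as $m$, so an argument that lost a constant factor per cluster would be exponentially worse.

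The closest earlier work is that of Kelner et al. [8], who ask whether the effect of clustering extends beyond quadratics. They treat sums of $m$ functions acting on fixed, mutually orthogonal subspaces. Their bound contains the factor $\prod_i(L_i/\mu_i)^{1/2}\log^{m-1}\kappa$, and they regard $m$ as a constant. For a few wide clusters of such a separable function, their bound is sharper than ours. Goujaud et al. [5] obtain the quadratic rate for nonquadratic functions, but only locally. Doikov, Stich and Jaggi [2] exploit spectral gaps by computing eigenvectors of the Hessian.

Our analysis has three parts. First, each narrow cluster has a nonlinear residual, which a gradient step changes almost as in the quadratic case. Second, these residuals account for the whole gradient between two given scales. Third, the polynomial $Q$ divides the spectrum into ranges for which a polynomial overhead can be afforded. The individual tools are classical: Hadamard's inverse function theorem, proximal steps [12], the logarithmic estimate for Zygmund's smooth functions [16], and a greedy ordering of step lengths of Leja type, as in Reichel [11].

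Section 2 gives background, and Section 3 derives properties of $Q$. The nonlinear residuals are introduced in Section 4 and used in Section 5 to bound the gradient. Section 6 contains the method and the main theorem. Section 7 compares the result with the quadratic case, and Section 8 gives a summary.

## 2. Background

Norms are Euclidean. The letter $C$ denotes positive constants that depend only on $\rho$ and may change between occurrences. For a differentiable function $h$, let $D_h(x,y)=h(x)-h(y)-\nabla h(y)^T(x-y)$. Then

$$D_h(x,z)=D_h(x,y)+D_h(y,z)+(\nabla h(y)-\nabla h(z))^T(x-y). \tag{2.1}$$

Hadamard's theorem states that a $C^1$ map of $\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism of $\mathbb R^n$ [10, Section 5.3]. The following nonresonance principle, which goes back to Dolph [3], is an immediate consequence.

**Lemma 2.1.** *Let $h\in C^2(\mathbb R^n)$ have all its Hessian eigenvalues in a closed set $S$, and let $\sigma\notin S$. Then $y\mapsto\nabla h(y)-\sigma y$ is a diffeomorphism of $\mathbb R^n$, and its inverse has Lipschitz constant at most $1/\operatorname{dist}(\sigma,S)$.*

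A gap in the spectrum reverses the usual interpolation inequality [15]. For related work on first-order methods under a uniformly nonsingular Hessian, see Su, Zhang and Zhao [14].

**Lemma 2.2.** *Let $h\in C^2(\mathbb R^n)$ and $\alpha<\beta$. If no Hessian of $h$ has an eigenvalue in $(\alpha,\beta)$, then*

$$D_h(x,y)\le\frac\alpha2\|x-y\|^2+\frac{\|\nabla h(x)-\nabla h(y)-\alpha(x-y)\|^2}{2(\beta-\alpha)}.$$

*If instead all Hessian eigenvalues lie in $[\alpha,\beta]$, the opposite inequality holds.*

**Proof.** Let $\varphi(u)=D_h(y+u,y)-\frac\alpha2\|u\|^2$. The second statement is the standard inequality $\varphi\ge\|\nabla\varphi\|^2/(2(\beta-\alpha))$ for a smooth convex function with minimum zero [9, Theorem 2.1.5].

For the first, fix $\sigma\in(0,\beta-\alpha)$ and put $v=x-y-\nabla\varphi(x-y)/\sigma$. By Lemma 2.1, the equation $u-\nabla\varphi(u)/\sigma=tv$ defines a $C^1$ curve $u(t)$ with $u(0)=0$ and $u(1)=x-y$. Along this curve, $\psi=\varphi-\|\nabla\varphi\|^2/(2\sigma)$ satisfies

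$$\psi'=\nabla\varphi^Tv,\qquad \psi''=v^T\nabla^2\varphi\,(I-\nabla^2\varphi/\sigma)^{-1}v\le0,$$

since every eigenvalue of $\nabla^2\varphi$ is nonpositive or larger than $\sigma$. As $\psi(0)=\psi'(0)=0$, we get $\psi(1)\le0$. Now let $\sigma\to\beta-\alpha$. ∎

For a convex differentiable $h$ and $t>0$, let $p_t(x)$ be the minimizer of $h(y)+\frac t2\|y-x\|^2$ over $y$. The maps $p_t$ and $I-p_t$ are nonexpansive, and $p_t$ fixes every minimizer of $h$ [12]. With $g=\nabla h(x)$ and $g_t=\nabla h(p_t(x))$, we have

$$g_t=t(x-p_t(x)),\qquad \|g_t\|\le\|g\|,\qquad\|g-g_t\|\le\|g\|. \tag{2.2}$$

The inequalities hold since convexity gives $(g-g_t)^Tg_t\ge0$.

## 3. Properties of the polynomial

Let $Q(\lambda)=\prod_{l=1}^N(1-\lambda/\zeta_l)$ satisfy (1.3), and define

$$U(\tau)=\sum_{l=1}^N\log\Big(1+\frac{e^\tau}{|\zeta_l|}\Big),\qquad \Phi(\tau)=U(\tau)U'(\tau).$$

Termwise differentiation shows that $U$ and $U'$ are positive and increasing, that $U'\le N$, and that

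$$U''(\tau+u)\ge e^{-u}U''(\tau)\quad\text{for }u\ge0. \tag{3.1}$$

The first lemma bounds the total growth of $\Phi$, and shows that every subinterval of $\Sigma$ forces $U$ to bend.

**Lemma 3.1.** *It holds that $\Phi(\log L)\le5N(1+3N\log\kappa)\,\Phi(\log\mu)$. Moreover, if $\gamma\ge1$ and $[\lambda,(1+e^{-\gamma})\lambda]\subseteq\Sigma$, then*

$$U(\log\lambda)\le C\gamma\,U''(\log\lambda). \tag{3.2}$$

**Proof.** We have $\frac12\le|Q(\mu)-1|\le e^{U(\log\mu)}-1$, so $U(\log\mu)\ge2/5$. If some $|\zeta_l|\le\mu$, then $U'(\log\mu)\ge1/2$. Otherwise $U'(\log\mu)\ge U(\log\mu)/2\ge1/5$. The first claim now follows from $U'\le N$.

For (3.2), consider one zero $\zeta$ and put $u=\lambda/|\zeta|$. We claim that the mean of $\log|1-\xi/\zeta|$ over $\xi$ in the given interval is at least

$$\log(1+u)-C\gamma\frac u{(1+u)^2}.$$

For $u\le1/4$ this follows from $|1-\xi/\zeta|\ge1-2u$, and for $u\ge4$ from $|1-\xi/\zeta|\ge u-1$. For the remaining $u$, use that the mean of $\log|\xi-\zeta|$ over an interval of length $\ell$ is at least $\log(\ell/2)-1$. Summation over the zeros gives (3.2), since $\log|Q|\le0$ on $\Sigma$. ∎

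Let $W_*\ge2$ be a sufficiently large number that depends only on $\rho$. Until the proof of Theorem 6.1, the constants $C$ do not depend on $W_*$. We call an interval $[\tau_0,\tau_0+W]$ with $\tau_0\ge\log\mu$ *quiet* if

$$W\ge W_*\qquad\text{and}\qquad\Phi(\tau_0+W)\le W^{1/4}\Phi(\tau_0).$$

For a quiet interval, we write $c=e^{\tau_0}$ and $c'=ce^W$. We also define $\gamma_i$ by $L_i=(1+e^{-\gamma_i})\mu_i$, with $\gamma_i=\infty$ if the cluster is a point.

**Lemma 3.2.** *For a quiet interval, every cluster with $c\le\mu_i\le c'/e$ has $\gamma_i>\sqrt W$, and every cluster with $\mu_i<c$ has $L_i<2c$.*

**Proof.** It suffices to show that $\gamma>\sqrt W$ whenever $\gamma\ge1$, $[\lambda,(1+e^{-\gamma})\lambda]\subseteq\Sigma$ and $\tau=\log\lambda$ lies in $[\tau_0,\tau_0+W-1]$. By (3.1) and (3.2), $U'(\tau+1)\ge U(\tau)/(C\gamma)$.

If $\tau\ge\tau_0+W/2$, then $U(\tau)\ge U'(\tau_0)W/2$, so $U'$ grows by a factor of at least $W/(C\gamma)$ over the interval. Otherwise $U(\tau_0+W)\ge(W/2-1)U'(\tau+1)$, so $U$ grows by such a factor. In both cases $W^{1/4}\ge W/(C\gamma)$, which gives the claim. ∎

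The next lemma will be used to count iterations.

**Lemma 3.3.** *For a quiet interval, take any clusters with $c\le\mu_i\le c'/e$, renumbered $1,\dots,r$ in increasing order. Let $\tau_i=\log\mu_i$ and $\bar\gamma_i=\min(\gamma_i,W^2)$. If $A>0$ and*

$$S_i\le A+\sum_{1\le l<i}\frac8{\bar\gamma_l}(\tau_i-\tau_l)S_l,\qquad i=1,\dots,r,$$

*then $S_i\le AW^C$ for all $i$.*

**Proof.** Let $Z(\tau)=U(\tau)^pe^{p(\tau-\tau_0)/W}$ with $p\ge1$. Then $Z$ is increasing, and $Z''\ge p(U''/U+W^{-2})Z$. Put $\eta=\frac12\min(1,\log\rho)$. The intervals $[\tau_l,\tau_l+\eta]$ are disjoint. On the $l$th of them, (3.1), (3.2) and the monotonicity of $U$ give $Z''\ge pZ(\tau_l)/(C\bar\gamma_l)$, with $C$ independent of $p$. Also, $\tau_i-\tau\ge(\tau_i-\tau_l)/2$ there if $i>l$. Hence, for a sufficiently large constant $p$,

$$Z(\tau_i)\ge Z(\tau_0)+\int_{\tau_0}^{\tau_i}(\tau_i-\tau)Z''(\tau)\,d\tau\ge Z(\tau_0)+\sum_{1\le l<i}\frac8{\bar\gamma_l}(\tau_i-\tau_l)Z(\tau_l).$$

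By induction, $S_i\le AZ(\tau_i)/Z(\tau_0)\le Ae^pW^{p/4}$. ∎

## 4. The residual associated with a narrow cluster

For a quadratic, the residual associated with a cluster is a spectral projection of the error. We now construct a substitute that needs no fixed eigenspace.

Let $\rho'=2\rho/(1+\rho)>1$ and $\lambda>0$, and let $\epsilon>0$ be sufficiently small in terms of $\rho$. In this section, $h\in C^2(\mathbb R^n)$ is convex, and each of its Hessian eigenvalues lies either in $[\lambda,(1+\epsilon^2)\lambda]$ or outside $(\lambda/\rho',\rho'\lambda)$. Put $\lambda^\pm=(1\pm\epsilon)\lambda$. By Lemma 2.1, we may define $Y(x)$ and $P(x)$ by

$$\nabla h(Y(x))=\lambda^-(Y(x)-x),\qquad P(x)=\epsilon\,(x-Y(x)), \tag{4.1}$$

and the same lemma gives $\|P(x)\|\le\|\nabla h(x)\|/\lambda$. The map $P$ is almost linear along every line, over a very wide range of lengths.

**Lemma 4.1.** *The map $P$ is nonexpansive. For all $x,v$ and all nonzero real $\alpha,\alpha'$,*

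$$\Big\|\frac{P(x+\alpha v)-P(x)}\alpha-\frac{P(x+\alpha'v)-P(x)}{\alpha'}\Big\|\le C\epsilon\Big(1+\Big|\log\Big|\frac\alpha{\alpha'}\Big|\Big|\Big)\|v\|.$$

**Proof.** The Jacobian of $P$ is $\epsilon H(H-\lambda^-I)^{-1}$, where $H=\nabla^2h(Y(x))$. It is symmetric, with eigenvalues in $[-C\epsilon,C\epsilon]\cup[1-\epsilon,1]$. Thus $P$ is nonexpansive and is the gradient of a $C^2$ function $\Psi$. The two parts of Lemma 2.2 give

$$\big|D_\Psi(y,z)-\tfrac12\|P(y)-P(z)\|^2\big|\le C\epsilon\|y-z\|^2.$$

Let $E(u)=P(x+u)-P(x)$ and $F(u)=u-E(u)$. Inserting the last estimate in (2.1), for the points $x+u$, $x$ and $x+u'$, yields

$$|E(u')^TF(u)|\le C\epsilon\max(\|u\|,\|u'\|)^2. \tag{4.2}$$

For $|\omega|\le1$, let $\Delta=E(\omega v)-\omega E(v)=\omega F(v)-F(\omega v)$. Choose $u$ in the direction of $\Delta$, with $\|u\|=\|v\|$. Then

$$\|\Delta\|\|v\|=\big(E(\omega v)-\omega E(v)\big)^TF(u)+\big(\omega F(v)-F(\omega v)\big)^TE(u),$$

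so $\|\Delta\|\le C\epsilon\|v\|$ by (4.2). Replacing $v$ by $\alpha'v$ proves the lemma for $\frac12\le|\alpha/\alpha'|\le1$. The general case follows by repeated halving. ∎

Consequently, a gradient step multiplies $P$ by nearly the same factor as in the quadratic case.

**Theorem 4.1.** *Under the assumptions of this section, let $g=\nabla h(x)$ and $\alpha\ne0$. Then*

$$\|P(x-\alpha g)-(1-\alpha\lambda)P(x)\|\le C\epsilon\big(1+\big|\log|\alpha\lambda|\big|\big)\,|\alpha|\,\|g\|.$$

**Proof.** For $\alpha'=1/\lambda^-$, (4.1) gives $Y(x-\alpha'g)=x$, and hence $P(x-\alpha'g)=-\epsilon\alpha'g$. Lemma 4.1 with $v=-g$ then gives the claim with $1-\alpha\lambda^-$ in place of $1-\alpha\lambda$. The replacement costs $|\alpha|\epsilon\lambda\|P(x)\|\le\epsilon|\alpha|\|g\|$. ∎

## 5. A regularized problem for a range of clusters

For $c\ge\mu$, a *problem of level $c$* is to minimize

$$h(x)=f(x)+\tfrac12(c-\mu)\|x-\bar x\|^2,$$

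where $f\in\mathcal F(\Sigma)$ and $\bar x$ is given. Its Hessian eigenvalues lie in $\Sigma_c=\Sigma+(c-\mu)\subset[c,\infty)$. We denote its minimizer by $x^*$.

By a *fixed-coefficient method*, we mean one in which each query point, and the output, is an affine combination of $\bar x$ and the starting point plus a linear combination of earlier gradients of $f$. The coefficients may depend only on $\Sigma$ and $c$. Let $T(c)$ be the least number of gradients with which such a method halves the distance to $x^*$, for all problems of level $c$ and all starting points.

Computing $p_t(x)$ is a problem of level $c+t$. Starting from $x$, we can therefore approximate $p_t(x)$ to within $2^{-\ell}\|x-p_t(x)\|\le2^{-\ell}\|x-x^*\|$ using $\ell\,T(c+t)$ gradients.

**Lemma 5.1.** *If $c\ge L$, then $T(c)\le1$. If $\mu\le c<c'$, then $T(c)\le C(c'/c)^2T(c')$.*

**Proof.** If $c\ge L$, then $\Sigma_c\subseteq[c,2c]$, and a gradient step of length $1/(2c)$ suffices. In general, strong convexity shows that $p_{c'-c}$ contracts the distance to $x^*$ by the factor $1-c/c'$. Its approximation with $\ell=\lceil\log_2(2c'/c)\rceil$ contracts by $1-c/(2c')$. Repeat this $\lceil2c'/c\rceil$ times. ∎

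Across a quiet interval, we will replace the factor $(c'/c)^2=e^{2W}$ by a power of $W$. From here through Lemma 6.3, fix a quiet interval and a problem of level $c=e^{\tau_0}$.

Consider a cluster with $c\le\mu_i\le c'/e$. By (1.2) and Lemma 3.2, $h$ satisfies the assumptions of Section 4 with

$$\lambda_i=\mu_i+c-\mu,\qquad\epsilon_i=e^{-\bar\gamma_i/2},\qquad\text{where }\sqrt W\le\bar\gamma_i=\min(\gamma_i,W^2)\le W^2.$$

All other clusters of $\Sigma_c$ lie below $3c$ or above $c'/e$. Hence there is a $\theta>0$, depending only on $\rho$, such that each interval $[u,2u]$ with $4c\le u\le c'/8$ contains a point $\sigma$ with $\operatorname{dist}(\sigma,\Sigma_c)\ge\theta\sigma$. We call such points *clear*.

Fix clear points $a\in[4c,8c]$ and $b\in[c'/8,c'/4]$, and put $s=b/W^2$. Renumber the clusters of $\Sigma_c$ between $a$ and $b$ as $1,\dots,r$. Then $\lambda_{i+1}\ge\rho'\lambda_i$ and $r\le CW$. With $P_i$ given by (4.1), define the scaled residuals

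$$B_i(x)=\lambda_i\epsilon_i^{-1/2}\|P_i(x)\|,\qquad B(x)=\max_iB_i(x),$$

with $B=0$ if $r=0$. For $1/\alpha$ and $t$ in $[c,c']$, Theorem 4.1 gives

$$B_i(x-\alpha\nabla h(x))\le|1-\alpha\lambda_i|B_i(x)+CW\epsilon_i^{1/2}\lambda_i\,\alpha\|\nabla h(x)\|, \tag{5.1}$$

$$B_i(p_t(x))\le B_i(x)+CW\epsilon_i^{1/2}\lambda_i\|x-p_t(x)\|. \tag{5.2}$$

For (5.2), the theorem is applied at $p_t(x)$ with $\alpha=-1/t$.

The next lemma says that when these residuals are small, $h$ behaves as if it had no eigenvalues between $a$ and $b$.

**Lemma 5.2.** *For every $x$ and $a\le t\le s$, in the notation of (2.2),*

$$t\,D_h(x,p_t(x))\le C\Big(\frac at\|g_t\|^2+\frac{\|g\|^2}{W^2}+W^6B(x)^2\Big).$$

**Proof.** Write $p=p_t(x)$ and $\varphi(y)=D_h(y,p)$. For $\sigma\notin\Sigma_c$, let $y_\sigma=x+z_\sigma$ solve $\nabla\varphi(y_\sigma)=\sigma z_\sigma$, and let

$$M(\sigma)=\varphi(y_\sigma)-\tfrac12\sigma\|z_\sigma\|^2.$$

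Then $M'(\sigma)=-\frac12\|z_\sigma\|^2$, so $M$ is nonincreasing on each gap of $\Sigma_c$. Choose a clear point $a'$ with $\max(a,t/W^2)\le a'\le a+2t/W^2$. It follows that

$$\varphi(x)\le M(a')+\big(\varphi(x)-M(b)\big)+\sum_{\lambda_i>a'}\big(M(\lambda_i^+)-M(\lambda_i^-)\big). \tag{5.3}$$

Lemma 2.1 gives $\|y_{a'}-p\|\le\|x-p\|/\theta$ and $\|z_b\|\le\|\nabla\varphi(x)\|/(\theta b)$. By convexity and (2.2),

$$M(a')\le\varphi(y_{a'})\le a'z_{a'}^T(y_{a'}-p)\le Ca'\|g_t\|^2/t^2, \tag{5.4}$$

$$\varphi(x)-M(b)\le\|\nabla\varphi(x)\|\|z_b\|+\tfrac12b\|z_b\|^2\le C\|g\|^2/b. \tag{5.5}$$

Now consider one term of the sum. Drop the index $i$, and write $y_\pm,z_\pm$ for the vectors at $\sigma=\lambda^\pm$. We have

$$\nabla\varphi(y_+)-\nabla\varphi(y_-)-\lambda^+(y_+-y_-)=2\epsilon\lambda z_-,$$

so Lemma 2.1 gives $\|y_+-y_-\|\le4\|z_-\|$. Direct expansion, followed by Lemma 2.2 for the gap $(\lambda^+,\rho'\lambda)$, gives

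$$\begin{aligned}M(\lambda^+)-M(\lambda^-)&=D_\varphi(y_+,y_-)-\tfrac12\lambda^-\|y_+-y_-\|^2-\epsilon\lambda\|z_+\|^2\\&\le\epsilon\lambda\|y_+-y_-\|^2+C\epsilon^2\lambda\|z_-\|^2\le C\epsilon\lambda\|z_-\|^2.\end{aligned}$$

To bound $z_-$, put $x'=x-g_t/\lambda^-$. Then $y_-=Y(x')$, so $z_-=-P(x')/\epsilon-g_t/\lambda^-$. Since $p=x-g_t/t$, Lemma 4.1 gives

$$\|\lambda^-(P(x')-P(x))-t(P(p)-P(x))\|\le C\epsilon W\|g\|.$$

By (5.2), $\|P(p)\|\le\|P(x)\|+C\epsilon W\|g\|/t$. Hence $\|z_-\|\le C(1+t/\lambda)\|P(x)\|/\epsilon+CW\|g\|/\lambda$. As $t/\lambda\le W^2$, we conclude that

$$M(\lambda_i^+)-M(\lambda_i^-)\le\frac C{\lambda_i}\big(W^4B(x)^2+\epsilon_iW^2\|g\|^2\big). \tag{5.6}$$

Finally, $\sum_{\lambda_i>a'}1/\lambda_i\le CW^2/t$, $\epsilon_i\le W^{-6}$ and $t/b\le W^{-2}$. Inserting (5.4)–(5.6) in (5.3) gives the result. ∎

We obtain a nonlinear counterpart of the result in [4] that the residuals of the large eigenvalues are removed first.

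**Theorem 5.1.** *For a quiet interval and a problem of level $c$ as above, every $x$ satisfies*

$$\|\nabla h(p_s(x))\|\le\tfrac12\|\nabla h(x)\|+C_0c\|x-x^*\|+W^4B(x),$$

*where $C_0$ depends only on $\rho$.*

**Proof.** By (2.2), (2.1) and convexity,

$$\|g_{2t}\|^2-\|g_t\|^2\le2(g_{2t}-g_t)^Tg_{2t}=4t(g_{2t}-g_t)^T(x-p_{2t}(x))\le4tD_h(x,p_t(x)).$$

Apply Lemma 5.2 for $t=s/2,s/4,\dots,t_0$, where $a\le t_0<2a$. There are at most $2W$ such values, and the product of the factors $1+Ca/t$ is bounded by a constant. Therefore

$$\|g_s\|^2\le C\big(\|g_{t_0}\|^2+\|g\|^2/W+W^7B(x)^2\big).$$

Since $\|g_{t_0}\|\le16c\|x-x^*\|$ and $W$ is large, the claim follows. ∎

## 6. A characterization of the iterates

We first describe a *cycle*, in which $p_s$ is evaluated exactly. Put

$$C_1=2C_0+1,\quad\Lambda=e^{W^{1/4}},\quad\nu=\lceil2W\rceil+1,\quad n_0=\lceil\sqrt W\rceil.$$

For $i\ge1$, let $\alpha_i=1/\lambda_i$ and $\delta_i=\epsilon_i^{1/4}=e^{-\bar\gamma_i/8}$. The index $0$ represents the spectrum below $a$, with $\lambda_0=c$, $\alpha_0=1/(2C_1^2c)$ and $\delta_0=1$.

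The steps are selected by weights, which start as $w_0=cR/\Lambda$ and $w_i=\lambda_iR$ for $i\ge1$. The number $R>0$ is used only in the analysis, since it does not affect the selection.

The cycle begins by applying $p_s$ to the iterate $\nu$ times. It then performs *rounds*, each consisting of three steps:

1. Select the smallest index $j\in\{0,\dots,r\}$ for which $w_j$ is maximal.
2. Replace $x$ by $x-\alpha_j\nabla h(x)$, and then apply $p_s$ to it $\nu$ times.
3. Set $w_j^+=\delta_jw_j$, and $w_i^+=\max(1,\lambda_i/\lambda_j)\,w_i$ for $i\ne j$.

The cycle ends when $n_0$ rounds with $j=0$ have been performed. Let $n_i$ be the number of rounds with $j=i$.

**Lemma 6.1.** *The cycle has the following properties.*

*(a) In every round, $w_i^+\ge\delta_i\lambda_iw_j/\lambda_j$ for all $i\ge1$.*

*(b) The quantity $\max_lw_l/\lambda_l$ is at most $R$. From the first selection of $j=0$ onwards, it is at most $R/\Lambda$.*

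*(c) There are at most $W^C$ rounds, and $\sum_{i\ge1}n_ic/\lambda_i\le C$.*

**Proof.** We show by induction that

$$w_i\ge\delta_i\min(1,\lambda_i/\lambda_l)\,w_l\qquad\text{for }i\ge1,\ l\ge0. \tag{6.1}$$

This holds initially. If it holds before a round, then the case $l=j$ gives (a). We check (6.1) after the round.

Let $l<i$. If $i\neq j$, then $w_i$ is multiplied by at least as much as $w_l$. If $i=j$, then $w_j^+=\delta_jw_j\ge\delta_jw_l^+$. Now let $l>i$. If $l\le j$, then $w_i$ is unchanged and $w_l$ does not increase. If $l>j$, we combine (a) with

$$w_l^+/\lambda_l=w_l/\lambda_j\le w_j/\lambda_j. \tag{6.2}$$

This proves (6.1).

By (6.2), $\max_lw_l/\lambda_l$ never increases. When $j=0$ is selected, all weights are at most $w_0=cR/\Lambda$. This proves (b).

For (c), put $\ell_i=\log(\lambda_i/c)\in[1,W]$. Whenever $i$ is selected, $w_i\ge cR/\Lambda$. Taking logarithms in the product that defines $w_i$ gives

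$$n_i\le1+\frac{8S_i}{\bar\gamma_i},\qquad S_i=W^{1/4}+(n_0+1)\ell_i+\sum_{1\le l<i}n_l(\ell_i-\ell_l). \tag{6.3}$$

By induction on $i$, every $n_i$ is finite. Since $\ell_i-\ell_l\le\log(\mu_i/\mu_l)$ and $r\le CW$, the numbers $S_i$ satisfy the hypothesis of Lemma 3.3 with $A=CW^2$. Hence there are at most $W^C$ rounds.

Using $\bar\gamma_i\ge\sqrt W$ in (6.3) also gives

$$n_i\le C\ell_i+8W^{-1/2}\sum_{1\le l<i}n_l(\ell_i-\ell_l).$$

Multiply by $e^{-\ell_i}$ and sum over $i$. The $\ell_i$ are at least $\log\rho'$ apart, so $X=\sum_{i\ge1}n_ie^{-\ell_i}$ satisfies $X\le C+CW^{-1/2}X$. Thus $X\le C$. ∎

Property (a) ensures that the weights are large enough to absorb the nonlinear error terms in (5.1) and (5.2).

**Lemma 6.2.** *Suppose that $\|x-x^*\|\le R$ and $B_i(x)\le\lambda_iR$ for all $i$ at the start of a cycle. Then the same inequalities hold with $R/2$ at its end.*

**Proof.** Let *stage* $0$ consist of the starting point and the first $\nu$ proximal iterates. For $k\ge1$, let stage $k$ consist of the points produced in round $k$. Let $d_k$ be the distance from the first point of stage $k$ to $x^*$. The other points of the stage are no farther from $x^*$. We prove by induction that

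$$B_i\le(k+2)w_i\quad\text{throughout stage }k, \tag{6.4}$$

where $w$ denotes the weights after $k$ rounds. For $k=0$, every step has length at most $R$, and (6.4) follows from (5.2).

Assume (6.4) through stage $k$. Let $g$ be the gradient at the last point of that stage, and let $j$ be the next selected index. After the first proximal step of the stage, the gradient has norm at most $sd_k$. Applying Theorem 5.1 to the other $\nu-1$ steps, and using $2^{1-\nu}s\le c$, we get

$$\|g\|\le C_1cd_k+2W^4(k+2)w_j. \tag{6.5}$$

If $j\ge1$, the triangle inequality and Lemma 6.1(c) give

$$d_{k+1}\le(1+C_1c/\lambda_j)d_k+W^Cw_j/\lambda_j. \tag{6.6}$$

If $j=0$, strong convexity gives $d_{k+1}^2\le(1-2c\alpha_0)d_k^2+\alpha_0^2\|g\|^2$. With $q=(1-1/(2C_1^2))^{1/2}<1$, it follows from (6.5) that

$$d_{k+1}\le qd_k+W^Cw_0/\lambda_0. \tag{6.7}$$

The same inequalities hold for the earlier rounds. By Lemma 6.1(c), the product of all factors $1+C_1c/\lambda_j$ in (6.6) is bounded by a constant. Together with Lemma 6.1(b), this gives $d_k\le W^CR$, with $C$ independent of $k$. Since $cR=\Lambda w_0\le\Lambda w_j$, (6.5) yields $\|g\|\le W^C\Lambda w_j$.

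The gradient step of round $k+1$ has length at most $\|g\|/\lambda_j$. By (2.2) and the nonexpansiveness of $p_s$ and $I-p_s$, each following proximal step has length at most $\|g\|/s+\|g\|/\lambda_j\le2W^2\|g\|/\lambda_j$. Hence the error terms in (5.1) and (5.2), summed over the round, are at most

$$W^C\Lambda\,\delta_i^2\lambda_iw_j/\lambda_j\le\delta_i\lambda_iw_j/\lambda_j\le w_i^+.$$

Here we used $\delta_i\le e^{-\sqrt W/8}$ and Lemma 6.1(a). Also, $|1-\alpha_j\lambda_i|w_i\le w_i^+$ for every $i\ge1$. This proves (6.4) for stage $k+1$.

Now apply (6.6) and (6.7) from the first selection of $j=0$ onwards. By Lemma 6.1(b) and (c), the final distance is at most $W^C(q^{n_0}+1/\Lambda)R\le R/2$. By (6.4) and Lemma 6.1(b), the final residuals satisfy $B_i\le W^C\lambda_iR/\Lambda\le\lambda_iR/2$. ∎

**Lemma 6.3.** *For a quiet interval, $T(c)\le W^CT(c')$.*

**Proof.** Let $d$ be the initial distance to $x^*$. Each $P_i$ is nonexpansive and vanishes at $x^*$, so Lemma 6.2 applies with $R=e^{W^2/4}d$. Hence $CW^2$ cycles reduce the distance to at most $d/4$.

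Every gradient step follows a proximal step, and $\nabla h(p_s(x))=s(x-p_s(x))$. The whole procedure is therefore a composition of $K\le W^C$ maps

$$x\mapsto x-\omega\,(x-p_s(x)),$$

with predetermined $\omega\in[1,1+s/c]$. Each map fixes $x^*$ and has Lipschitz constant at most $e^W$.

Replace each $p_s(x)$ by an approximation within $2^{-\ell}\|x-x^*\|$. After $k$ maps, the perturbed iterate is within $(2e^W)^kd$ of $x^*$. The output thus changes by at most $K2^{-\ell}(2e^W)^Kd$, which is at most $d/4$ for some $\ell\le CKW$. Consequently, $T(c)\le K\ell\,T(c+s)$. Finally, Lemma 5.1 gives $T(c+s)\le CW^4T(c')$. ∎

It remains to join the ranges. The growth of $\Phi$ over each range pays for the overhead of that range.

**Theorem 6.1.** *For every $\rho>1$ there is a constant $C$ with the following property. Let $\Sigma$ satisfy (1.2), and let $N$ be defined by (1.3). There is a fixed-coefficient method, determined by $\Sigma$, that uses at most*

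$$(2N+\log\kappa)^C$$

*gradient evaluations. For every $f\in\mathcal F(\Sigma)$, with minimizer $x^*$, and every starting point $x_0$, it returns a point $x$ with $\|x-x^*\|\le\frac12\|x_0-x^*\|$.*

**Proof.** We cover $[\log\mu,\log L]$ by consecutive intervals. Given a left endpoint $\tau<\log L$, choose the length $W$ as follows.

- If $\log L-\tau\le W_*$, or if $\Phi(\tau+W_*)\ge W_*^{1/4}\Phi(\tau)$, let $W=W_*$.
- Otherwise, let $W$ be the first number in $(W_*,\log L-\tau]$ with $\Phi(\tau+W)=W^{1/4}\Phi(\tau)$. If there is none, let $W=\log L-\tau$.

In the second case the interval is quiet, by continuity. Lemma 5.1 in the first case, and Lemma 6.3 in the second, give $T(e^\tau)\le W^CT(e^{\tau+W})$. Here $C$ may depend on $W_*$, and so still depends only on $\rho$.

Let $W_1,\dots,W_J$ be the lengths. Over the $j$th interval, $j<J$, the function $\Phi$ grows by a factor of at least $W_j^{1/4}$. Moreover, $W_J\le W_*+\log\kappa$. Lemma 3.1 therefore gives

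$$\prod_{j=1}^JW_j\le\big(5N(1+3N\log\kappa)\big)^4(W_*+\log\kappa).$$

Since $T(c)\le1$ for $c\ge L$, we obtain $T(\mu)\le\prod_jW_j^C\le(2N+\log\kappa)^C$. Problem (1.1) is the problem of level $\mu$ with $\bar x=x_0$. ∎

## 7. Relationship to the conjugate-gradient method

The dependence on $N$ cannot be removed. Suppose a method keeps its points in $x_0$ plus the span of the observed gradients. On a quadratic with Hessian $H$, its error after $k$ gradients is $Q(H)(x_0-x^*)$, where $Q(0)=1$ and $\deg Q\le k$. The polynomial minimax bound is attained for suitable $H$ and $x_0$ [6], so halving the error requires $k\ge N$ in the worst case. Hence, under (1.2),

$$N\le T(\mu)\le(2N+\log\kappa)^C.$$

As an illustration, consider geometrically spaced eigenvalues, as in severely ill-posed problems.

**Corollary 7.1.** *Let $\Sigma=\bigcup_{i=1}^m[4^i,(1+e^{-\gamma})4^i]$, where $m\ge2$ and $\gamma\ge1$. For an absolute constant $C$, the distance to the minimizer of any $f\in\mathcal F(\Sigma)$ can be halved using $m^C\kappa^{C/\sqrt\gamma}$ gradients.*

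**Proof.** Let $\beta=4/\sqrt\gamma$ and $Q(\lambda)=\prod_{l=1}^m(1-\lambda/4^l)^{\lceil e^{\beta l}\rceil}$. On cluster $i$, $|1-\lambda/4^l|$ is at most $8^{i-l}$ for $l<i$, at most $e^{-\gamma}$ for $l=i$, and at most $1$ for $l>i$. Since $\sum_{k\ge1}ke^{-\beta k}\le\beta^{-2}$, we have there

$$\log|Q|\le e^{\beta i}\big(-\gamma+2\beta^{-2}\log8\big)\le-\log2.$$

Thus $N\le2me^{4m/\sqrt\gamma}$. Apply Theorem 6.1 with $\rho=2$, and note that $4^{m-1}\le\kappa\le4^m$. ∎

This class contains every $f(x)=\frac12x^THx+\phi(x)$, where $H$ has eigenvalues $4,\dots,4^m$ with arbitrary multiplicities, $\phi\in C^2$ and $0\preceq\nabla^2\phi\preceq e^{-\gamma}H$. The exponent of $\kappa$ tends to zero with the relative width of the clusters, and the cost is polynomial in $m$ once $\gamma\ge(m/\log m)^2$. In comparison, $\sqrt\kappa$ is of order $2^m$, and the factor $\log^{m-1}\kappa$ in [8] grows faster still.

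## 8. Summary and discussion

We have shown that, for clusters separated by a fixed ratio, minimizing a $C^2$ function with Hessian spectrum in $\Sigma$ costs at most a polynomial in the worst-case conjugate-gradient count and $\log\kappa$. The polynomial does not depend on the dimension, the number of clusters or their widths. The underlying reason is that the eigenvalue condition alone gives each narrow cluster a residual that behaves almost linearly under gradient steps.

The result is a complexity bound in exact arithmetic, and the exponent produced by the proof is large. The method requires $\Sigma$ to be known, and the eigenvalue condition must hold on all of $\mathbb R^n$. We have not determined the best exponent, nor whether it can be made independent of $\rho$. We also leave open whether a nonlinear conjugate-gradient or quasi-Newton method satisfies a bound of this kind.
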